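# Dynamic Regret in Online Linear Regression via Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobsen and Cutkosky (2024) showed that a discounted Vovk-Azoury-Warmuth forecaster has dynamic regret $O\big(d\log T\vee\sqrt{dP_T^\gamma(\boldsymbol u)T}\big)$, and that its discount factor can be learned without prior knowledge of the data. We give a short, self-contained proof of this result, with arbitrary hints and explicit constants. The analysis of the forecaster consists of one completed square and two telescoping sums. The original paper also states sharper forms, in which $T$ is replaced by the cumulative error of the hints or of the comparator. We show that these forms are false, and that no algorithm satisfies their tuned versions.

## 1. Online Linear Regression

On each round $t=1,\dots,T$, a learner sees features $x_t\in\mathbb R^d$, predicts a number $\hat y_t$, and then sees a label $y_t\in\mathbb R$. It may use a *hint* $\tilde y_t$, which is any guess available before the label, such as $0$ or $y_{t-1}$. With $\ell_t(w)=\frac12(y_t-\langle x_t,w\rangle)^2$, its *dynamic regret* against a sequence $\boldsymbol u=(u_1,\dots,u_T)$ in $\mathbb R^d$ is
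$$R_T(\boldsymbol u)=\sum_{t=1}^T\Big[\tfrac12(y_t-\hat y_t)^2-\ell_t(u_t)\Big].$$
No bounds on the features, labels or comparators are assumed.

Jacobsen and Cutkosky (2024), henceforth JC, measure the movement of the comparator by
$$P_T^\gamma(\boldsymbol u)=\sum_{t=1}^{T-1}\frac{\sum_{s=0}^t\gamma^{t-s}\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+}{\sum_{s=0}^t\gamma^{t-s}},\qquad\gamma\in[0,1],$$
where $\ell_0(w)=\frac\lambda2\|w\|^2$ and $\lambda>0$. Their main result is that a discounted Vovk-Azoury-Warmuth (VAW) forecaster with a suitable $\gamma$ satisfies
$$R_T(\boldsymbol u)\le O\Big(d\log T\vee\sqrt{d\,P_T^\gamma(\boldsymbol u)\,T}\Big),\tag{1}$$
and that a single algorithm attains (1) for all $\boldsymbol u$ without being told $\gamma$.

**Contributions.**

- We prove (1) for the same forecaster by following the minimum of its discounted loss (Theorems 1 and 2). The argument needs no mirror descent formulation, Bregman divergences, static regret theorem or reduction.
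- We show that the discount factor can be learned (Theorem 6). Our bound charges $1-\gamma$ for discounting, where earlier bounds charge $\log(1/\gamma)$. One inequality therefore covers all of $[0,1]$, and tuning amounts to rounding $\gamma$ down to a grid. Exponential weights replaces fixed-share.
- Our statements contain $T\max_t(y_t-\tilde y_t)^2$ where Theorems 3.1, 3.3 and 4.2 of JC contain $\sum_t(y_t-\tilde y_t)^2$. This gives (1) in full, but it is weaker than those theorems as printed. *The printed statements are false*, as are their small-loss variants (Section 3.1).

JC's minimax lower bound and strongly-adaptive extension are separate results, which we do not revisit.

### 1.1 Related Works

JC rewrite the forecaster as optimistic mirror descent, derive a Bregman decomposition of its regret, and then use its follow-the-regularized-leader form to eliminate the iterates. They learn $\gamma$ with a clipped, time-varying fixed-share algorithm. The forecaster, the measure $P_T^\gamma$, the fixed-point choice of $\gamma$ and the use of a geometric grid are all theirs.

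The simplest later analysis we know is that of Xie et al. (2026), who treat zero hints. They rescale the data, apply the static VAW bound to every prefix, and pass the resulting bounds through a reduction built on the discounted-to-dynamic identity of Ahn et al. (2024). To learn $\gamma$ they invoke JC's Theorem 4.2. Our proof shares the summation by parts behind that identity, but applies it to a one-round inequality. This gives the dynamic bound for essentially the work of the static bound that their reduction takes as input. Rokhlin and Karapetyants (2026) learn $\gamma$ with a second VAW forecaster, at a cost of order $\log^2T$. Both papers repeat the bound refuted in Proposition 3.

Our tools are classical. Telescoping the minimum regularized loss is a standard approach to static regression (Forster, 1999; see also Vovk, 2001; Azoury and Warmuth, 2001). Discounted regression against a fixed comparator was studied by Chernov and Zhdanov (2010) and Foster and Hart (2018). Bounding a trace by a log-determinant is familiar from Hazan et al. (2007), and a discounted potential bound with a term $dT\log(1/\gamma)$ appears in Russac et al. (2019). Lemma 5 is the clipped exponential weights method of Mayo et al. (2022), centered at the hints. It uses the clipping of Cutkosky (2019) and the monotonicity of the mix loss (de Rooij et al., 2014). Everything we use is proved below.

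### 1.2 Notations

We write $\Delta_t=y_t-\tilde y_t$, $M=\max_t|\Delta_t|$, $[a]_+=\max\{a,0\}$ and $0^0=1$. Norms are Euclidean. Two quantities recur:
$$B=\frac\lambda2\|u_1\|^2+\frac{dM^2}2\log\Big(1+\frac{\sum_t\|x_t\|^2}{\lambda d}\Big),\qquad V=\frac{dM^2T}2.$$
The first is the usual static regret bound for VAW. As in JC, $O(\cdot)$ suppresses $\lambda\|u_1\|^2$ and the feature scale inside the logarithm, so that $B=O(dM^2\log T)$. In (1) it also suppresses $M$.

## 2. The Discounted Vovk-Azoury-Warmuth Forecaster

Fix $\gamma\in(0,1]$. The discounted loss $F_t=\sum_{s=0}^t\gamma^{t-s}\ell_s$ is a quadratic with positive definite Hessian $\Sigma_t$, and
$$F_t=\ell_t+\gamma F_{t-1},\qquad\Sigma_t=x_tx_t^\top+\gamma\Sigma_{t-1},\qquad\Sigma_0=\lambda I.$$
The forecaster $\mathcal A_\gamma$ (JC, Algorithm 1) predicts $\hat y_t=\langle x_t,w_t\rangle$, where
$$w_t=\operatorname*{argmin}_{w\in\mathbb R^d}\Big\{\tfrac12(\tilde y_t-\langle x_t,w\rangle)^2+\gamma F_{t-1}(w)\Big\}=\Sigma_t^{-1}\Big(\tilde y_tx_t+\sum_{s=1}^{t-1}\gamma^{t-s}y_sx_s\Big).\tag{2}$$
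Following JC, we let $\mathcal A_0$ be the algorithm that predicts $\tilde y_t$.

The objective in (2) is $F_t$ with the hint standing in for the label. Hence $w_t$ nearly minimizes $F_t$, with an error that can be computed exactly. This is the only property of the forecaster that our upper bounds use.

## 3. Dynamic Regret via Completing the Square

Comparing both $w_t$ and $u_t$ with the minimum of $F_t$ gives the following bound. Its proof is in Appendix A.1.

**Theorem 1.** *Let $\lambda>0$ and $\gamma\in(0,1]$. For all data, hints and comparators, $\mathcal A_\gamma$ satisfies*
$$\begin{aligned}R_T(\boldsymbol u)\le{}&\frac{\gamma\lambda}2\|u_1\|^2+\frac{dM^2}2\log\Big(1+\frac{\sum_t\gamma^{T-t}\|x_t\|^2}{\lambda d}\Big)\\&+\gamma\sum_{t=1}^{T-1}\big[F_t(u_{t+1})-F_t(u_t)\big]+\frac d2(1-\gamma)\,TM^2.\end{aligned}$$
*If $\det\Sigma_0\le\dots\le\det\Sigma_T$, then $TM^2$ can be replaced by $\sum_t\Delta_t^2$ in the last term.*

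The first three terms are exactly those of JC's Theorem 3.1, whose last term is $\frac d2\log(1/\gamma)\sum_t\Delta_t^2$. Since $1-\gamma\le\log(1/\gamma)$, we recover their bound whenever the determinants are nondecreasing. Their proof uses this condition implicitly.

The third term, which we call the *variability term*, is at most $\frac\gamma{1-\gamma}P_T^\gamma(\boldsymbol u)$ for $\gamma<1$. The fourth equals $(1-\gamma)V$. Balancing the two gives (1), as we show in Appendix A.2.

**Theorem 2.** *For all data, hints and comparators, there is a $\gamma^*\in[0,1]$ with*
$$(1-\gamma^*)\sqrt V=\gamma^*\sqrt{P^*},\qquad\text{where }P^*=P_T^{\gamma^*}(\boldsymbol u).\tag{3}$$
*For any such $\gamma^*$ and every $\gamma\in[0,\gamma^*]$, the forecaster $\mathcal A_\gamma$ satisfies*
$$R_T(\boldsymbol u)\le B+\sqrt{VP^*}+(1-\gamma)V.\tag{4}$$
*In particular, $\mathcal A_{\gamma^*}$ satisfies $R_T(\boldsymbol u)\le B+M\sqrt{2d\,P_T^{\gamma^*}(\boldsymbol u)\,T}$.*

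### 3.1 Lower Bounds via Idle Rounds

This subsection explains why $TM^2$ cannot be replaced by $\sum_t\Delta_t^2$ in general. The upper bounds do not depend on it.

JC's discounted log-determinant lemma (their Appendix G) uses the step
$$\sum_t\Delta_t^2\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}\le M^2\sum_t\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
When $\gamma<1$ the logarithms can be negative, and the step fails. The underlying reason is that the forecaster keeps forgetting on rounds that add nothing to $\sum_t\Delta_t^2$.

Both of our examples have $d=\lambda=1$ and $\tilde y_t=0$. Given a spacing $n$ and signs $\sigma_1,\dots,\sigma_J\in\{\pm1\}$, let $T=Jn$ and
$$(x_t,y_t)=\begin{cases}(1,\sigma_j)&\text{if }t=jn,\\(0,0)&\text{otherwise,}\end{cases}\qquad u_t=\sigma_{\max\{1,\lfloor t/n\rfloor\}}.\tag{5}$$
The comparator has zero loss, $M=1$, and $\sum_t\Delta_t^2=J$. The next two propositions are proved in Appendix B.

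**Proposition 3.** *In (5), take all $\sigma_j=1$ and $\gamma=2^{-1/n}$. The regret of $\mathcal A_\gamma$ is at least $J/8\ge(1-\gamma)T/8$, while the first three terms of Theorem 1 total at most $\frac12(1+\log3)$.*

So the last term of Theorem 1 is tight up to a constant on these data. For $n=10$ and $J=100$, the regret is at least $12.5$. The bounds in JC's Theorem 3.1 and in Theorem 2 of Xie et al. (2026) are both below $5$.

The tuned statements cannot be rescued by changing the algorithm.

**Proposition 4.** *In (5), take $J=n\ge9$. Every deterministic learner has regret at least $\sqrt T/2$ for some choice of signs. Alternating signs have this effect on every $\mathcal A_\gamma$ simultaneously. Yet for all signs, $P_T^{2/3}(\boldsymbol u)\le3$, and every solution $\gamma\in[0,1]$ of JC's tuning equation*
$$(1-\gamma)\sqrt{\tfrac12\textstyle\sum_t\Delta_t^2}=\gamma\sqrt{P_T^\gamma(\boldsymbol u)}$$
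*satisfies $\sqrt{P_T^\gamma(\boldsymbol u)\sum_t\Delta_t^2}\le\sqrt2\log T$.*

On these data, JC's Theorems 3.3 and 4.2 promise regret $O(\log T)$. So do their small-loss Theorems 3.4 and 4.3 with reference points $0$, whose bounds reduce to $O(P_T^{2/3}(\boldsymbol u)+\log T)$. Even (1) would give $O(T^{1/4}\log T)$ at their value of $\gamma$, so the tuning equation itself has to change, as it does in (3).

## 4. Learning the Discount Factor

The solution of (3) depends on the comparator and on future data. We therefore run several forecasters and average their predictions $z_{t,1},\dots,z_{t,N}$. Since $M$ is unknown, we clip both predictions and labels to the range seen so far.

> **Algorithm 1: Clipped exponential weights.** Set $M_1=0$ and $L_{0,i}=0$ for all $i$. On round $t$:
>
> 1. Let a bar denote clipping to $I_t=[\tilde y_t-M_t,\ \tilde y_t+M_t]$, and set $c_t=4M_t^2$.
> 2. Choose probabilities $p_{t,i}\propto\exp(-L_{t-1,i}/c_t)$, or uniform ones if $c_t=0$.
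> 3. Predict $\hat y_t=\sum_ip_{t,i}\bar z_{t,i}$ and observe $y_t$.
> 4. Set $L_{t,i}=L_{t-1,i}+\frac12(\bar y_t-\bar z_{t,i})^2$ and $M_{t+1}=\max\{M_t,|\Delta_t|\}$.

**Lemma 5.** *For every expert $j$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\tfrac12(y_t-\hat y_t)^2\le\sum_{t=1}^T\tfrac12(y_t-z_{t,j})^2+M^2(1+4\log N).$$

By (4), it suffices that some expert use a discount slightly below $\gamma^*$. A geometric grid provides one. Like JC, we treat the horizon $T$ as given.

**Theorem 6.** *Fix $b>1$ and let $K=\lceil\log_bT\rceil$. Run Algorithm 1 on the forecasters $\mathcal A_{\gamma_k}$ with $\gamma_k=1-b^{-k}$, for $k=0,\dots,K$. For all data, hints and comparators, and any $\gamma^*$ satisfying (3),*
$$R_T(\boldsymbol u)\le B+M^2\Big(\frac d2+1+4\log(K+1)\Big)+(1+b)\,M\sqrt{\frac d2\,P_T^{\gamma^*}(\boldsymbol u)\,T}.$$

With $b=2$, this is $O\big(dM^2\log T+M\sqrt{dP_T^{\gamma^*}(\boldsymbol u)T}\big)$. The algorithm uses $O(\log T)$ forecasters and no knowledge of the data or the comparator. Both proofs are in Appendix C.

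## 5. Conclusion

The bound (1) holds because the discounted VAW forecaster nearly minimizes the current discounted loss. The minimum values cancel when the regret is summed, and the errors are controlled by a telescoping log-determinant. Bounds that scale with the cumulative error of the hints or of the comparator remain desirable. Proposition 4 shows that they need further assumptions or a different measure of variability from the ones stated by JC.

## A. Proofs for Section 3 (Dynamic Regret via Completing the Square)

### A.1 Proof of Theorem 1

Let $m_t=\min_wF_t(w)$ and $a_t=x_t^\top\Sigma_t^{-1}x_t\ge0$.

**Complete the square.** The gradient of $F_t$ differs from that of the objective in (2) by the constant vector $-\Delta_tx_t$. Hence $\nabla F_t(w_t)=-\Delta_tx_t$. At a point with gradient $g$, a quadratic with Hessian $\Sigma_t$ exceeds its minimum by $\frac12g^\top\Sigma_t^{-1}g$. Therefore
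$$\ell_t(w_t)+\gamma m_{t-1}\le F_t(w_t)=m_t+\tfrac12\Delta_t^2a_t.$$

**Telescope the minima.** Put $G_t=F_t-m_t\ge0$, so that $G_0=\ell_0$. Subtract the identity $\ell_t(u_t)+\gamma F_{t-1}(u_t)=F_t(u_t)$ to get
$$\ell_t(w_t)-\ell_t(u_t)\le\gamma G_{t-1}(u_t)-G_t(u_t)+\tfrac12\Delta_t^2a_t.$$
Now use $G_t\ge\gamma G_t$, sum over $t$, and drop the term $-\gamma G_T(u_T)\le0$:
$$R_T(\boldsymbol u)\le\gamma\ell_0(u_1)+\gamma\sum_{t=1}^{T-1}\big[F_t(u_{t+1})-F_t(u_t)\big]+\frac12\sum_{t=1}^T\Delta_t^2a_t.\tag{6}$$

**Telescope the determinants.** The matrix $\Sigma_t^{-1}\Sigma_{t-1}$ is similar to a positive definite matrix, so each of its eigenvalues $\mu$ is positive and satisfies $1-\mu\le-\log\mu$. Since $x_tx_t^\top=\Sigma_t-\gamma\Sigma_{t-1}$,
$$a_t=(1-\gamma)d+\gamma\operatorname{tr}\big(I-\Sigma_t^{-1}\Sigma_{t-1}\big)\le(1-\gamma)d+\gamma\delta_t,\qquad\delta_t:=\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.\tag{7}$$
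Thus $\sum_t\Delta_t^2a_t\le M^2\sum_ta_t\le(1-\gamma)dTM^2+\gamma M^2\sum_t\delta_t$. By the AM-GM inequality,
$$\sum_t\delta_t=\log\det\frac{\Sigma_T}\lambda\le d\log\frac{\operatorname{tr}\Sigma_T}{\lambda d}\le d\log\Big(1+\frac{\sum_t\gamma^{T-t}\|x_t\|^2}{\lambda d}\Big).$$
Substituting into (6) proves the bound.

If every $\delta_t\ge0$, multiply (7) by $\Delta_t^2$ instead and use $\Delta_t^2\delta_t\le M^2\delta_t$. This proves the last claim. ∎

### A.2 Proof of Theorem 2

The function $\gamma\mapsto(1-\gamma)\sqrt V-\gamma\sqrt{P_T^\gamma(\boldsymbol u)}$ is continuous on $[0,1]$, nonnegative at $0$ and nonpositive at $1$. So it has a zero $\gamma^*$.

Let $0<\gamma\le\gamma^*$. The variability term of Theorem 1 is at most
$$\gamma^*\sum_{t=1}^{T-1}\sum_{s=0}^t(\gamma^*)^{t-s}\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+.$$
If $\gamma^*<1$, the denominators in $P^*$ are at most $1/(1-\gamma^*)$, so this is at most $\frac{\gamma^*}{1-\gamma^*}P^*=\sqrt{VP^*}$. If $\gamma^*=1$, then (3) forces $P^*=0$ and every summand vanishes. In both cases Theorem 1 gives (4). For $\gamma=0$, (4) holds because the total loss of $\mathcal A_0$ is at most $TM^2/2\le V$.

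Finally, (3) gives
$$(1-\gamma^*)V=\gamma^*\sqrt{VP^*}\le\sqrt{VP^*}.\tag{8}$$
So the regret of $\mathcal A_{\gamma^*}$ is at most $B+2\sqrt{VP^*}=B+M\sqrt{2dP^*T}$. ∎

## B. Proofs for Section 3.1 (Lower Bounds via Idle Rounds)

On the data (5), formula (2) shows that the prediction of $\mathcal A_\gamma$ at time $jn$ is
$$\hat y_{jn}=\frac{\sum_{i=1}^{j-1}q^i\sigma_{j-i}}{\sum_{i=0}^jq^i},\qquad q=\gamma^n.\tag{9}$$
This also holds for $\gamma=0$.

### B.1 Proof of Proposition 3

Here $q=\frac12$. The numerator of (9) is some $s\in[0,1)$, and the denominator exceeds $1+s$. Each of these $J$ predictions is therefore below $\frac12$ and costs at least $\frac18$. Also $(1-\gamma)T\le T\log(1/\gamma)=J\log2\le J$.

The comparator is constantly $1$, so the first term of Theorem 1 is at most $\frac12$ and the variability term is zero. Since $\sum_t\gamma^{T-t}x_t^2<2$, the second term is at most $\frac12\log3$. ∎

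### B.2 Proof of Proposition 4

**Regret.** Choose each $\sigma_j$ so that $\sigma_j\hat y_{jn}\le0$. The learner then loses at least $\frac12$ on each of $n=\sqrt T$ rounds, while the comparator loses nothing.

For alternating signs, the numerator of (9) is $-\sigma_j(q-q^2+q^3-\cdots)$, and the finite sum in parentheses is nonnegative. So $\sigma_j\hat y_{jn}\le0$ for every $\gamma$. This remains true with the self-confident hints of JC's Theorem 3.4 and reference points $0$. Such a hint is $\kappa\hat y_t$ for some $\kappa\in[0,1]$, which only subtracts $\kappa$ from the denominator of (9) and leaves it positive for $\gamma>0$.

**Variability.** We can have $u_{t+1}\ne u_t$ only when $t=jn-1$. At such a time, every $s\le t$ with $\ell_s(u_{t+1})\ne\ell_s(u_t)$ is a multiple of $n$, so $t-s\ge n-1$. These indices carry at most a fraction $\gamma^{n-1}$ of the total weight, and each loss difference is at most $2$. Hence
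$$P_T^\gamma(\boldsymbol u)\le2n\gamma^{n-1}.$$
For $\gamma=\frac23$ and $n\ge9$, this is below $3$.

Now let $\gamma$ solve JC's tuning equation, which reads $(1-\gamma)^2n/2=\gamma^2P_T^\gamma(\boldsymbol u)$. Then
$$(1-\gamma)^2\le4\gamma^n\le4e^{-n(1-\gamma)}.$$
If $1-\gamma>2\log(n)/n$, the left side would exceed $4/n^2$ and the right side would be below it. So $1-\gamma\le2\log(n)/n\le\frac12$, and
$$\sqrt{nP_T^\gamma(\boldsymbol u)}=\frac{(1-\gamma)n}{\sqrt2\,\gamma}\le2\sqrt2\log n=\sqrt2\log T.\qquad∎$$

## C. Proofs for Section 4 (Learning the Discount Factor)

### C.1 Proof of Lemma 5

Let $f_t(z)=\frac12(\bar y_t-z)^2$. Clipping is $1$-Lipschitz, so $L_{T,j}\le\sum_t\frac12(y_t-z_{t,j})^2$. Also $|y_t-\bar y_t|=M_{t+1}-M_t$ and $|\bar y_t-\hat y_t|\le2M_t$, which give
$$\tfrac12(y_t-\hat y_t)^2-f_t(\hat y_t)\le2M_t(M_{t+1}-M_t)+\tfrac12(M_{t+1}-M_t)^2\le M_{t+1}^2-M_t^2.$$
The right side sums to $M^2$. It remains to show that $\sum_tf_t(\hat y_t)\le L_{T,j}+4M^2\log N$.

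The rounds with $c_t=0$ form an initial segment on which $I_t$ is a point and all clipped losses vanish, so we may ignore them. For $c>0$, define
$$\Phi_t(c)=-c\log\Big(\frac1N\sum_ie^{-L_{t,i}/c}\Big).$$
This is nondecreasing in $c$ by the power mean inequality. The function $e^{-f_t/c_t}$ is concave on $I_t$, since its second derivative at $z$ has the sign of $(\bar y_t-z)^2-c_t\le0$. Jensen's inequality therefore gives
$$f_t(\hat y_t)\le-c_t\log\sum_ip_{t,i}e^{-f_t(\bar z_{t,i})/c_t}=\Phi_t(c_t)-\Phi_{t-1}(c_t)\le\Phi_t(c_{t+1})-\Phi_{t-1}(c_t).$$
The potential starts at zero, so $\sum_tf_t(\hat y_t)\le\Phi_T(4M^2)\le L_{T,j}+4M^2\log N$. ∎

### C.2 Proof of Theorem 6

Let $\gamma_k$ be the largest grid point not exceeding $\gamma^*$. It exists because $\gamma_0=0$. If $k<K$, then $1-\gamma_k=b(1-\gamma_{k+1})\le b(1-\gamma^*)$. If $k=K$, then $1-\gamma_k\le1/T$. By (8), in either case
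$$(1-\gamma_k)V\le b\sqrt{VP^*}+\frac{dM^2}2.$$
Substitute this into (4) for $\mathcal A_{\gamma_k}$, and add the overhead from Lemma 5 with $N=K+1$. ∎
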